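# STOCHASTIC APPROXIMATION BEYOND EXPLOSION FOR THE HEAT EQUATION WITH WHITE NOISE ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**1.** Let $W$ be a space-time white noise on $[0,\infty)\times\mathbb T$, $\mathbb T=\mathbb R/\mathbb Z$, given on a stochastic basis $(\Omega,F,(F_t)_{t\ge0},\mathbf P)$. We study the real-valued equation

$$\partial_tX=\gamma_t\big(X''+R(x,X)\big)+\gamma_t\,\sigma(x,X)\,\dot W. \tag{1}$$

The initial function $X_0$ is nonrandom and continuous. The functions $R(x,u)$ and $\sigma(x,u)$ are continuous, and locally Lipschitz in $u$ uniformly in $x$. The gain $\gamma$ is nonrandom and continuous, with $0<\gamma_t\le1$ and $\int_0^\infty\gamma_t\,dt=\infty$. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the norm of $L^1(\mathbb T)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\mathbb T)$. Equation (1) has a unique mild solution up to the explosion time $\zeta$ of $\|X_t\|$ (see [2]).

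Equation (1) is the continuous Robbins–Monro procedure for the periodic solution $\Theta$ of

$$\Theta''+R(x,\Theta)=0, \tag{2}$$

when the left side is observed with white noise errors of intensity $\sigma$. After subtracting $\Theta$ we may suppose that $\Theta=0$.

In finite dimension, Melnikov and Rodkina [1] proved a.s. convergence of such procedures under a non-explosion condition, which lets the noise grow roughly like $|x|\ln^{1/2}|x|$. They also found that on the real line no growth condition is needed. We ask whether consistency requires non-explosion at all.

Equation (1) is a natural test, because it keeps the order structure of the line but can explode. For $R=0$, $\gamma=1$ and $\sigma=u^\chi$, nonnegative solutions on a bounded interval or a circle are global if $\chi<3/2$ (Mueller [3]) or $\chi=3/2$ (Salins [4]). They explode with positive probability if $\chi>3/2$ (Mueller and Sowers [5] for large $\chi$, Mueller [6] in general). Later criteria cover reaction terms and other noises [7]–[10]. These works decide whether $\zeta$ is finite. We know of no earlier description of the solution after $\zeta$.

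Theorem 1 constructs a continuation for all time, for $\sigma$ of arbitrary growth, when $R$ has the restoring sign and is one-sided Lipschitz. If also $R$ stays away from zero outside each neighbourhood of the root, and some power of the gain is integrable, then a.s. the explosions cease and $X_t$ converges uniformly to the root.

Theorem 2 describes the explosions of nonnegative solutions for $\sigma=u^\chi$, $\chi>3/2$, and linear $R$. With positive probability, a positive mass is absorbed at infinite height. The singular times form a set of dimension at most $(2\chi-3)/(4\chi-4)$. For Mueller's equation ($R=0$, $\gamma=1$) this is their exact Hausdorff dimension, a.s. on the event that mass is absorbed.

Continuation past blow-up by monotone regularization is a method of deterministic theory [11], [12]. The division of time into regular intervals and a small singular set goes back to Leray [13]. Other borrowed devices are credited where they occur.

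**2.** We first describe the regularization. Put

$$H(r)=1+r+\sup_{x,\ |u|\le r}\big(|R(x,u)|+|\sigma(x,u)|\big),\qquad \Phi(r)=\exp H(r+2).$$

A *wall* is a nondecreasing locally Lipschitz function $\phi$ on $\mathbb R$ which vanishes on $(-\infty,1]$ and satisfies $\phi(r)\ge\Phi(r)$ for all large $r$. The *penalized procedure* with walls $(\phi,\psi)$ is (1) with $R(x,u)$ replaced by $R(x,u)-\phi(u)+\psi(-u)$. By Lemma 1 below it does not explode.

**Theorem 1.** *Suppose that $uR(x,u)\le0$ and that $R(x,u)-Ku$ is nonincreasing in $u$ for some $K\ge0$. Let $X^n$ be penalized procedures whose walls vanish on $(-\infty,n]$. Then the following hold.*

(a) *For every $t$, $X^n_t$ converges in $L^1(\Omega\times\mathbb T)$ to a limit $X_t$ which does not depend on the choice of walls.*

(b) *The process $X$ has a measurable version with the following properties. Let $S$ be the closed set of times in no neighbourhood of which $\|X_t\|$ is bounded. Outside $S$, the field $X$ is continuous and solves* (1). *It equals the solution of* (1) *on $[0,\zeta)$, and $\inf S=\zeta$.*

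(c) *Suppose also that $\inf\{|R(x,u)|:x\in\mathbb T,\ |u|\ge\varepsilon\}>0$ for all $\varepsilon>0$, and that $\int_0^\infty\gamma_t^q\,dt<\infty$ for some $q$. Then*

$$\mathbf P\big\{S\text{ is bounded and }\lim_{t\to\infty}\|X_t\|=0\big\}=1.$$

In (b), "solves (1)" means that $(0,\infty)\setminus S$ is a countable union of intervals $(s,\zeta_s)$ with nonrandom $s$. On each of them, $X$ is the solution of (1) started from $X_s$, and $\zeta_s$ is its explosion time.

All proofs use the clock $\int_0^t\gamma_s\,ds$. This time change is locally bi-Lipschitz, and it turns the penalized equation into

$$\partial_tu=u''+R(x,u)-\phi(u)+\psi(-u)+g_t\,\sigma(x,u)\dot W, \tag{3}$$

where $g=\gamma^{1/2}$. The condition on the gain in (c) gives $\int_0^\infty g_t^q\,dt<\infty$ for all large $q$. Constants $C$ never depend on $n$, and integrals in $x$ without limits are over $\mathbb T$.

We use two known facts. The first is the comparison theorem [14], [15]: two solutions with the same noise and the same noise coefficient remain ordered if their initial values and drifts are ordered. It extends to locally Lipschitz coefficients by stopping.

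The second concerns stochastic convolutions. Let $P_t^\lambda$ be the semigroup of $\partial_x^2-\lambda$, $\lambda\ge0$. For a predictable field $\xi$ put $Z^\lambda_t=\int_0^tP^\lambda_{t-s}\xi_s\,dW_s$. For $q>6$ and $h\le1$,

$$\mathbf E\sup_{t\le h}\|Z^\lambda_t\|^q\le C_q\,h^{q/4-3/2}\,\mathbf E\int_0^h\!\!\int|\xi|^q\,dx\,dt. \tag{4}$$

For $\lambda=0$ this is [4; Theorem 1.2]. The general case follows from $Z_t^\lambda=Z^0_t-\lambda\int_0^tP^\lambda_{t-s}Z^0_s\,ds$.

For $\lambda\ge1$, cut time into intervals of length $1/\lambda$. Over each of them the semigroup contracts by $e^{-1}$, so (4) gives

$$\mathbf E\sup_{t\ge0}\|Z^\lambda_t\|^q\le C_q\,\lambda^{3/2-q/4}\,\mathbf E\int_0^\infty\!\!\int|\xi|^q\,dx\,dt. \tag{5}$$

**Lemma 1.** *Let $\|u_0\|\le j_0$, and let $\phi,\psi\ge\Phi$ on $[j_0,\infty)$. Then the solution of* (3) *is global. For every $T$, the random variables*

$$H\Big(\sup_{t\le T}\|u_t\|\Big)\qquad\text{and}\qquad\int_0^T\!\!\int\big(\phi(u)+\psi(-u)\big)\,dx\,dt$$

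*have moments of all orders. The bounds depend on $u_0,\phi,\psi$ only through $j_0$.*

*Proof.* Let $j\ge j_0$ be an integer and $\lambda=\Phi(j)$. Form $Z^\lambda$ with $\xi=g\sigma(x,u)$, switched off at time $T$ or when $\|u\|$ reaches $j+1$. Until then, $w=u-Z^\lambda$ satisfies

$$\partial_tw=w''+R(x,u)-\phi(u)+\psi(-u)+\lambda Z^\lambda. \tag{6}$$

Suppose that $\sup_t\|Z_t^\lambda\|\le1/3$. Where $|w|>j+1/3$, the forcing in (6) has the sign opposite to $w$. The maximum principle gives $|u|\le j+2/3$. Hence (5) with $q=8$ yields

$$\mathbf P\Big\{\sup_{t\le T}\|u_t\|\ge j+1\Big\}\le C\,T\,H(j+1)^8e^{-H(j+2)/2}.$$

This proves global existence and the first moment bound.

Now take $\xi=g\sigma(x,u)\mathbf 1_{\{t\le T\}}$, and let $\Lambda$ be the least integer $\lambda\ge1$ with $\sup_t\|Z^\lambda_t\|\le1/3$. By (5), $\Lambda$ has all moments. In (6) with $\lambda=\Lambda$, the functions $w$ and $u$ have the same sign where $|u|\ge1$. Multiplying by $\operatorname{sign}w$ and integrating (Kato's inequality), we obtain

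$$\int_0^T\!\!\int\big(\phi(u)+\psi(-u)\big)\,dx\,dt\le j_0+T\big(H(1)+\Lambda\big).\qquad\square$$

The next lemma places no bound on the noise at large values. As in the one-dimensional theorem of [1], we use a Lyapunov function whose curvature does not let the large noise act against us.

**Lemma 2.** *Let $\ell>0$, $c\ge0$, and let $\tau$ be a stopping time. Let $w$ be a continuous solution of $\partial_tw=w''+f+\xi\dot W$, with $f$ and $\xi$ predictable and locally bounded. Suppose that, before $\tau$,*

$$\xi=0\ \text{ where }|w|\le3\ell,\qquad f\operatorname{sign}w\le-c\ \text{ where }|w|>\ell.$$

*Put $\theta=\inf\{t:\|w_t\|\le2\ell\}$ and $e=\mathbf E\int(|w_0|-\ell)_+\,dx$. Then $\|w_t\|\le2\ell$ for $\theta\le t\le\tau$, and for $0<h\le1$*

$$\min(\ell,c)\,\mathbf E(\theta\wedge\tau)\le16e,\qquad \mathbf P\{\theta\wedge\tau\ge h\}\le\frac{136\,e}{\ell\sqrt h}. \tag{7}$$

*Proof.* After $\theta$ the noise is absent until $\|w\|$ reaches $3\ell$. So the first assertion follows from the maximum principle.

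Choose an even convex $C^2$ function $G$ with $G(0)=0$ such that, on the positive half-line, $G''$ is supported in $[\ell,2\ell]$, has integral $1$, and is at least $1/\ell$ on $[5\ell/4,7\ell/4]$. Then $G(r)\le(|r|-\ell)_+$. For $|r|\ge3\ell/2$ we have $G(r)\ge\ell/32$ and $|G'(r)|\ge1/4$.

For a smooth $v$ with $\|v\|\ge7\ell/4$, put

$$D(v)=\int G''(v)\,v'^2\,dx+c\int|G'(v)|\,dx.$$

Let $L$ be the measure of $\{|v|\ge3\ell/2\}$, so that $L\le32\ell^{-1}\int G(v)\,dx$. If $L=1$, then $D(v)\ge c/4$. If $L<1$, then $|v|$ crosses $[3\ell/2,7\ell/4]$ on an interval of length at most $L$, and the Cauchy–Schwarz inequality gives $D(v)\ge\ell/(16L)$. Consequently

$$D(v)\ge\frac{\min(\ell,c)}{16},\qquad\text{and}\qquad D(v)\ge\frac{\ell}{8\sqrt h}\quad\text{if }\int G(v)\,dx\le\frac{\ell\sqrt h}{64}. \tag{8}$$

Let $w^\varepsilon=\eta_\varepsilon*w$, where $\eta_\varepsilon$ is an even mollifier supported in $[-\varepsilon,\varepsilon]$. By Itô's formula, the drift of $\int G(w^\varepsilon)\,dx$ is

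$$\int\Big[-G''(w^\varepsilon)(w^\varepsilon)'^2+G'(w^\varepsilon)\,\eta_\varepsilon*f+\tfrac12G''(w^\varepsilon)\,\eta_\varepsilon^2*\xi^2\Big]dx.$$

Fix a path and a bounded time interval before $\theta\wedge\tau$. By uniform continuity, for small $\varepsilon$ the relation $G''(w^\varepsilon(x))\ne0$ forces $|w|\le3\ell$ on $[x-\varepsilon,x+\varepsilon]$. The last term therefore vanishes. The drift is at most $-D(w^\varepsilon)+o(1)$, and $\|w^\varepsilon\|\ge7\ell/4$. The martingale parts converge in probability, locally uniformly in time, to $N_t=\int_0^t\!\int G'(w)\xi\,dW$.

Put $Y_t=\int G(w_t)\,dx$, and let $\theta'$ be the first time that $Y\ge\ell\sqrt h/128$. Passing to the limit with the help of (8), we get

$$Y_t+\frac{\min(\ell,c)}{16}\,t\le Y_0+N_t\quad(t\le\theta\wedge\tau),\qquad Y_t+\frac{\ell\,t}{8\sqrt h}\le Y_0+N_t\quad(t\le\theta\wedge\tau\wedge\theta').$$

Thus $Y_0+N$, stopped at $\theta\wedge\tau$, is a nonnegative supermartingale of mean at most $e$. This proves the first bound in (7). It also shows that $\mathbf P\{\theta'<\theta\wedge\tau\}\le128e/(\ell\sqrt h)$ and $\mathbf E(\theta\wedge\tau\wedge\theta')\le8e\sqrt h/\ell$. The second bound follows by Markov's inequality. $\square$

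We apply Lemma 2 to a solution $u$ of (3) by the following *splitting*. Take a time $s$ as the new origin, and choose $\ell>0$, $\lambda\ge0$ and $0<z\le\ell/2$. Form $Z^\lambda$ from the bounded field $g\sigma(x,u)\mathbf 1_{\{|u|\le4\ell\}}$, and let $\tau$ be the first time that $\|Z^\lambda\|=z$. Then $w=u-Z^\lambda$ satisfies the assumptions of Lemma 2 with

$$c=\inf_{x,\ |v|\ge\ell/2}|R(x,v)|-\lambda z,$$

provided that $c\ge0$. Moreover $w_0=u_s$, and $\|u\|\le3\ell$ between $\theta$ and $\tau$.

*Proof of Theorem 1.* (a) Fix $t$. For a pair of walls $\pi=(\phi,\psi)$ with solution $u^\pi$, put

$$A^+(\pi)=\mathbf E\int_0^t\!\!\int e^{-Ks}\phi(u^\pi)\,dx\,ds,\qquad A^-(\pi)=\mathbf E\int_0^t\!\!\int e^{-Ks}\psi(-u^\pi)\,dx\,ds,$$

$$I(\pi)=\mathbf E\Big[e^{-Kt}\int u_t^\pi\,dx+\int_0^t\!\!\int e^{-Ks}\big(Ku^\pi-R(x,u^\pi)\big)\,dx\,ds\Big],$$

and $A=A^++A^-$. These quantities are finite by Lemma 1. Integrating (3) gives

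$$I(\pi)=\int X_0\,dx-A^+(\pi)+A^-(\pi).$$

Let $\pi'$ be obtained from $\pi$ by decreasing $\phi$ and keeping $\psi$. Then $u^{\pi'}\ge u^\pi$, and so $A^-(\pi')\le A^-(\pi)$. Since $Ku-R$ is nondecreasing,

$$\begin{aligned}e^{-Kt}\,\mathbf E\|u_t^{\pi'}-u_t^\pi\|_1&\le I(\pi')-I(\pi)\\&=\big[A^+(\pi)-A^+(\pi')\big]-\big[A^-(\pi)-A^-(\pi')\big]\le A(\pi)-A(\pi').\end{aligned}$$

The symmetric argument applies when $\psi$ is decreased. Changing one wall at a time, we find

$$\mathbf E\|u_t^{\pi'}-u^\pi_t\|_1\le e^{Kt}\big(A(\pi)-A(\pi')\big)\qquad\text{whenever }\pi'\le\pi. \tag{9}$$

In particular, $A$ is monotone in the walls. Let $A_*=\inf_\pi A(\pi)$. The minimum of two walls is a wall, so for arbitrary $\pi,\pi'$

$$\mathbf E\|u_t^{\pi'}-u^\pi_t\|_1\le e^{Kt}\big(A(\pi)+A(\pi')-2A_*\big).$$

It remains to prove that $A(\pi_n)\to A_*$, where $\pi_n$ are the walls of $X^n$. Fix $\pi$. By monotonicity, $A(\pi_n)\le A(\pi\vee\pi_n)$. The solutions for $\pi\vee\pi_n$ and for $\pi$, together with their penalty terms, coincide until $\|u^\pi\|$ reaches $n$. Lemma 1 applies to all these pairs with one value of $j_0$, so the integrated penalties are bounded in $L^2(\Omega)$. Hence $A(\pi\vee\pi_n)\to A(\pi)$. Since $\pi$ is arbitrary, (a) follows.

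(b) For two solutions $u,v$ of (3) with the same walls,

$$\mathbf E\big(\|u_t-v_t\|_1\mid F_s\big)\le e^{K(t-s)}\|u_s-v_s\|_1. \tag{10}$$

For ordered data this follows by integrating the difference of the equations. In general, compare with the solutions started from $u_s\vee v_s$ and $u_s\wedge v_s$.

As a limit in probability of measurable processes, $X$ has a measurable version. For rational $s\ge0$, on the event $\{\|X_s\|<\infty\}$, let $Y^s$ be the unpenalized solution started at time $s$ from $X_s$, and let $\zeta_s$ be its explosion time. Outside this event put $\zeta_s=s$.

The solution with walls $\pi_n$ started from $X_s$ equals $Y^s$ until it reaches level $n$. By (10) and (a), its $L^1$ distance from $X_t^n$ tends to zero in probability. Hence $X_t=Y_t^s$ a.s. on $\{s<t<\zeta_s\}$. The continuous fields $Y^s$ therefore agree on the overlaps of their intervals. Redefining $X$ as $Y^s$ on $(s,\zeta_s)$ gives a version of $X$.

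No point of these intervals belongs to $S$. Conversely, suppose that $\|X_r\|$ is bounded over the rational $r$ in a neighbourhood of $t>0$. Then a solution $Y^s$ started in this neighbourhood cannot explode in it, so $t$ lies in one of the intervals. This proves (b). It also shows that $S$ is determined by the values of $X$ at rational times.

(c) Fix $\ell>0$. Apply the splitting to $X^n$ at time $s$, with $\lambda=1$ and with $z$ so small that $c>0$. By (5) and the first bound in (7),

$$\mathbf P\Big\{\sup_{t\ge s+T}\|X^n_t\|>3\ell\Big\}\le C_\ell\int_s^\infty g_t^q\,dt+\frac{C_\ell}{T}\,\sup_n\mathbf E\|X_s^n\|_1.$$

The last supremum is finite by (a). Along a subsequence, $X_t^n\to X_t$ in $L^1(\mathbb T)$ a.s. for all rational $t$. The supremum norm is lower semicontinuous under this convergence. By Fatou's lemma, the same bound holds for $X$ with the supremum taken over rational $t$.

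Let $T\to\infty$, then $s\to\infty$, and then $\ell\to0$. We obtain $\|X_t\|\to0$ a.s. along the rationals. The last paragraph of the proof of (b) now gives (c). $\square$

**3.** We turn to the structure of the explosions when the noise is a power of the solution.

**Theorem 2.** *Let $R(x,u)=-\rho u$ with $\rho\ge0$, let $\sigma(x,u)=|u|^\chi$ with $\chi>3/2$, and let $X_0\ge0$, $X_0\not\equiv0$. Let $X$ and $S$ be as in Theorem* 1, *and put*

$$\kappa=\frac{2\chi-3}{4\chi-4}.$$

(a) *For all $T,\ell>0$, the expected measure of $\{(t,x):t\le T,\ X_t(x)>\ell\}$ is at most $C_T\,\ell^{-(4\chi-3)}$. In particular, $\mathbf E\int_0^T\!\int X^{2\chi}\,dx\,dt<\infty$.*

(b) *There is a nonnegative random measure $\nu$, carried by $S\times\mathbb T$, such that for all $t$ and $\varphi\in C^2(\mathbb T)$,* a.s.,

$$(X_t,\varphi)=(X_0,\varphi)+\int_0^t\gamma_s(X_s,\varphi''-\rho\varphi)\,ds+\int_0^t\!\!\int\gamma_sX_s^\chi\varphi\,dW-\int_{[0,t]\times\mathbb T}\varphi\,d\nu. \tag{11}$$

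*Moreover, $\mathbf E\,\nu([0,t]\times\mathbb T)>0$ for every $t>0$.*

(c) *Almost surely, $S\cap[0,T]$ has upper box dimension at most $\kappa$ for every $T$.*

(d) *If $\gamma\equiv1$ and $\rho=0$, then $\dim_HS=\kappa$* a.s. *on the event $\{\nu\ne0\}$.*

Part (b) implies that $\mathbf P\{\zeta\le t\}>0$, so it contains the explosion theorem of [6] for the circle. That theorem is not used in the proof.

Put $a=1/(4\chi-4)$ and $m=4\chi-3$. Then

$$\kappa=\tfrac12-a,\qquad am=1+a,\qquad 2\chi<m<4\chi.$$

For real $n\ge1$ we use the walls

$$\phi_n(r)=r^m\,(r/n-1)_+\exp\big(e^{r/n}\big),\qquad r\ge0.$$

They decrease as $n$ grows. By comparison, the solutions $u=X^n$ are nonnegative and increase to a predictable version of $X$. Write $k=\phi_n(u)$, so that

$$\partial_tu=u''-\rho u-k+g\,u^\chi\dot W,\qquad \mathbf E\int_0^\infty\!\!\int k\,dx\,dt\le\|X_0\|_1. \tag{12}$$

Constants may depend on a fixed horizon $T$. Let $p_t$ be the kernel of $P^\rho_t$.

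**Lemma 3.** *For $s\le T$, $h\le1$ and $\varepsilon>0$,*

$$\mathbf E\big(u_{s+2h}(x)\mid F_s\big)\le Ch^{-a}, \tag{13}$$

$$\mathbf E\int P^\rho_{2h}u_s\;\mathbf 1_{\{P^\rho_{2h}u_s\ge\varepsilon h^{-a}\}}\,dx\le C_\varepsilon\,\mathbf E\int_s^{s+h}\!\!\int k\,dx\,dt. \tag{14}$$

*Proof.* Fix $x$. The process $M_r=P^\rho_{s+2h-r}u_r(x)$, $s\le r\le s+2h$, is a nonnegative supermartingale with drift $-P^\rho_{s+2h-r}k_r(x)$. By Lemma 1, its martingale part is a true martingale.

We bound its quadratic variation from below, as in [5], [6]. Let $r\le s+h$, $p=p_{s+2h-r}(x,\cdot)$ and $\beta=(2\chi-2)/(2\chi-1)$. Then $\int p^\beta\,dy\le Ch^{(1-\beta)/2}$, and Hölder's inequality gives

$$M_r^{2\chi}\le\Big(\int p^\beta\,dy\Big)^{2\chi-1}\int p^2u_r^{2\chi}\,dy\le Ch^{1/2}\int p^2u_r^{2\chi}\,dy.$$

The gain is bounded below on compact intervals. Hence $\widetilde M_t=h^aM_{s+ht}$, $0\le t\le1$, satisfies $d\langle\widetilde M\rangle_t\ge c\,\widetilde M_t^{2\chi}\,dt$ with a constant $c>0$.

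Let $Q$ be the distribution function of the gamma law with density $\eta^{2a-1}e^{-\eta}/\Gamma(2a)$. Put

$$V(t,y)=yQ(\eta),\qquad\eta=\frac{8a^2y^{2-2\chi}}{c(1-t)},\qquad V(t,0)=0.$$

This is the known formula for the mean of the diffusion with coefficient $\sqrt c\,y^\chi$ (cf. [16]). Differentiation gives

$$V_{yy}=-\frac{\eta^2Q'(\eta)}{4a^2y},\qquad V_t=\frac{y\eta Q'(\eta)}{1-t}=-\frac c2\,y^{2\chi}V_{yy}.$$

Being nonnegative and concave in $y$, the function $V$ is nondecreasing in $y$. So $V(t,\widetilde M_t)$ is a nonnegative supermartingale on $[0,1)$, and it tends to $\widetilde M_1$ as $t\to1$. Therefore

$$\mathbf E\big(\widetilde M_1\mid F_s\big)\le V(0,\widetilde M_0).$$

Since $Q(\eta)\le C\eta^{2a}$, the function $V(0,\cdot)$ is bounded. As $M_{s+2h}=u_{s+2h}(x)$, this gives (13).

For $y\ge\varepsilon$ we have $y-V(0,y)\ge y/C_\varepsilon$. Hence

$$\mathbf E\,M_s\mathbf 1_{\{M_s\ge\varepsilon h^{-a}\}}\le C_\varepsilon\,\mathbf E(M_s-M_{s+h})=C_\varepsilon\,\mathbf E\int_s^{s+h}P^\rho_{s+2h-r}k_r(x)\,dr.$$

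Integration in $x$ gives (14). $\square$

Inequality (14) says that a sufficiently high peak loses a fixed fraction of its expected mass to the wall, however distant the wall is. The total loss is bounded by (12). We deduce that high peaks are rare.

**Lemma 4.** *Let $\mu=\mathbf P\otimes dt\otimes dx$ on $\Omega\times[0,T]\times\mathbb T$. Then $\mu\{u>\ell\}\le C\ell^{-m}$ for all $\ell>0$.*

*Proof.* The number $B=\sup_{\ell>0}\ell^m\mu\{u>\ell\}$ is finite by Lemma 1. Let $\ell\ge\ell_0=\max(1,2\|X_0\|)$ and $h=\delta\ell^{4-4\chi}$, with $\delta\le1$ to be chosen. Since $k\ge0$,

$$u_t\le P^\rho_{t-t'}u_{t'}+Z_t,\qquad t'=(t-2h)_+,\qquad Z_t=\int_{t'}^tP^\rho_{t-r}\,g_ru_r^\chi\,dW_r.$$

For $t<2h$ the first term is at most $\ell/2$. For the other times we use (14) with $\varepsilon=\delta^a/2$, so that $\varepsilon h^{-a}=\ell/2$. Integrating in $s$ and using (12), we get

$$\mu\{P^\rho_{t-t'}u_{t'}>\ell/2\}\le C_\delta\,h/\ell\le C_\delta\,\ell^{-m}.$$

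We have $\int_0^{2h}\!\int p_t^2\,dy\,dt\le Ch^{1/2}$. By the Burkholder and Young inequalities, the map $\xi\mapsto\int_{t'}^tP^\rho_{t-r}\xi_r\,dW_r$ has norm at most $C_qh^{1/4}$ on predictable fields in $L^q(\mu)$, $q\ge2$. Since $2\chi<m<4\chi$,

$$\int_{\{u>\ell\}}u^{2\chi}\,d\mu\le CB\ell^{2\chi-m},\qquad\int_{\{u\le\ell\}}u^{4\chi}\,d\mu\le CB\ell^{4\chi-m}.$$

Split the integrand of $Z$ accordingly, and use $q=2$ for the first part and $q=4$ for the second. This gives

$$\mu\{|Z|>\ell/2\}\le CB\ell^{-m}\big(h^{1/2}\ell^{2\chi-2}+h\ell^{4\chi-4}\big)=C(\delta^{1/2}+\delta)B\ell^{-m}.$$

Choose $\delta$ so that $C(\delta^{1/2}+\delta)\le1/2$. Then $B\le T\ell_0^m+C_\delta+B/2$. $\square$

The last lemma is needed only for (d). Its scaling argument follows an idea of Bénilan and Crandall [17].

**Lemma 5.** *Let $g\equiv1$ and $\rho=0$. Let $s\ge0$, let $J$ be an arc of length $r\le1/4$, and let $J^*$ be the concentric open arc of length $2r$. There is a field $\tilde k$ on $(s,\infty)\times J$ with $0\le\tilde k\le k$, depending only on $u_s$ and on the noise in $(s,\infty)\times J^*$, such that*

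$$\mathbf E\big(\tilde k_t(x)\mid F_s\big)\le C(t-s)^{-1-a}\quad\text{for a.e. }(t,x), \tag{15}$$

*and, for all $h\le r^2$ and integers $N\ge1$,*

$$\mathbf E\Big(\int_s^{s+2h}\!\!\int_J(k-\tilde k)\,dx\,dt\ \Big|\ F_s\Big)\le C_N\,h^{-a}(h/r^2)^N. \tag{16}$$

*Proof.* By a Dirichlet solution we mean a solution of $\partial_tv=v''-\phi_n(v)+v^\chi\dot W$ on a bounded interval, with zero boundary values and bounded nonnegative initial data. Lemma 1 and (13) hold for such solutions with the same proofs. The Dirichlet kernel is dominated by the Gaussian kernel, so (13) holds for all $h>0$ with a constant independent of the interval and the data.

The comparison theorem also gives $v\le u$ when $u$ is a nonnegative solution on a larger interval, or on the circle, with larger data. Indeed, its proof in [14] approximates the noise by finite-dimensional noises and applies Itô's formula to $\int(v-u)_+^2\,dx$. This only requires that $(v-u)_+$ vanish at the endpoints.

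Let $e_n(t,x)$ be the supremum of $\mathbf Ev_t(x)$ over all Dirichlet solutions started at time zero. By translation invariance, $e_n$ depends only on $t$. By (13), $e_n(t)\le Ct^{-a}$.

If $v$ is a Dirichlet solution with wall $\phi_n$ and $b\ge1$, then

$$b\,v\big(b^{4\chi-4}t,\ b^{2\chi-2}x\big)$$

is a Dirichlet solution, for a rescaled white noise, with wall $b^m\phi_n(\cdot/b)=\phi_{bn}\le\phi_n$. Therefore

$$b\,e_n(b^{1/a}t)=e_{bn}(t)\ge e_n(t).$$

Thus $t^ae_n(t)$ is nondecreasing, and $-e_n'\le ae_n/t\le Ct^{-1-a}$ in the sense of distributions.

Let $v^L$ be the Dirichlet solution on $(-L,L)$ with initial value $L$. These solutions increase with $L$ and eventually dominate any given Dirichlet solution. Hence $\mathbf Ev^L\uparrow e_n$. The functions

$$\mathbf E\phi_n(v^L)=(\partial_x^2-\partial_t)\,\mathbf Ev^L$$

also increase with $L$, and they converge to $-e_n'$ as distributions. So every Dirichlet solution satisfies $\mathbf E\phi_n(v_t(x))\le Ct^{-1-a}$ a.e.

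Now let $v$ be the Dirichlet solution on $J^*$ started at time $s$ from $u_s$, and put $\tilde k=\phi_n(v)$. Then $v\le u$, and (15) holds.

Take a smooth cutoff $0\le\eta\le1$, equal to $1$ on $J$ and supported in $J^*$, with $\eta'^2+|\eta''|\le Cr^{-2}$. For $\varphi=\eta^{2N}$, Young's inequality gives

$$\varphi''\le C_Nr^{-2}\eta^{2N-2}\le h^{-1}\big(\varphi+C_N(h/r^2)^N\big).$$

The function $y(t)=\mathbf E\big((u_t-v_t,\varphi)\mid F_s\big)$ is nonnegative and vanishes at $s$. By (13) it satisfies

$$y'(t)+\mathbf E\big((k_t-\tilde k_t,\varphi)\mid F_s\big)\le h^{-1}y(t)+C_Nh^{-1}(h/r^2)^N(t-s)^{-a}.$$

Multiply by $e^{-(t-s)/h}$ and integrate over $[s,s+2h]$. Since $a<1$, we obtain (16). $\square$

*Proof of Theorem 2.* (a) This follows from Lemma 4 by monotone convergence.

(b) Put $\nu_n=k\,dt\,dx$. By (a), $(X^n)^\chi\to X^\chi$ in $L^2(\mu)$. So all terms of the weak form of (12), other than the penalty, converge in $L^1(\Omega)$. Hence $\int_{[0,t]\times\mathbb T}\varphi\,d\nu_n$ also has a limit $L_t(\varphi)$ in $L^1(\Omega)$.

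Along a subsequence this convergence holds a.s. for all rational $t$ and all $\varphi$ in a countable dense set containing $1$. Then $\nu_n$ converges vaguely a.s. to a measure $\nu$. The integral of $\varphi$ against $\nu$ over $[0,t]\times\mathbb T$ is the limit of $L_r(\varphi)$ as rational $r$ decreases to $t$.

The function $\mathbf E\|X_t\|_1$ is a supremum of continuous nonincreasing functions, so it is right-continuous. For $r>t$,

$$\mathbf E|L_r(\varphi)-L_t(\varphi)|\le\|\varphi\|\,\big(\mathbf E\|X_t\|_1-\mathbf E\|X_r\|_1\big).$$

The right side tends to zero as $r\downarrow t$, and (11) follows.

On each interval $(s,\zeta_s)$, the field $X$ satisfies the weak equation without a measure term. Hence $\nu$ gives no mass to these intervals. By (11) it gives none to $t=0$. So $\nu$ is carried by $S\times\mathbb T$.

Finally, apply (14) with $s=0$, $h=t\wedge1$ and $\varepsilon$ small. It gives a positive lower bound for $\mathbf E\nu_n([0,t]\times\mathbb T)$ which does not depend on $n$. This bound passes to the $L^1$ limit.

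(c) Fix a small $\delta>0$. For $h\le1/3$ put $\ell=h^{-a(1-\delta)}$. Apply the splitting to $u$ at time $s$, with $\lambda=0$ and $z=\ell/2$. By (4), for $q$ large enough,

$$\mathbf P\{\tau\le3h\}\le C_qh^{q/4-1/2}\ell^{(\chi-1)q}=C_qh^{\delta q/4-1/2}\le Ch.$$

By the second bound in (7), and since $u\le X$,

$$\mathbf P\Big\{\sup_{s+h\le t\le s+3h}\|u_t\|>3\ell\Big\}\le Ch+\frac{C}{\ell\sqrt h}\,\mathbf E\int(X_s-\ell)_+\,dx.$$

Letting $n\to\infty$, we get the same bound for the probability that $S$ meets $(s+h,s+3h)$. Integrate over $s\in[0,T]$ and use (a). The expected measure of the set $\{s\in[0,T]:\operatorname{dist}(s+2h,S)<h\}$ is then at most

$$Ch+Ch^{-1/2}\ell^{-m}\le Ch^{1-\kappa-2\delta}.$$

When $3h<\zeta$, a translate of this set contains the $h$-neighbourhood of $S\cap[0,T]$. By the Borel–Cantelli lemma, that neighbourhood a.s. has measure at most $h^{1-\kappa-3\delta}$ for all small dyadic $h$. Letting $\delta\to0$ proves (c).

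(d) We show that the time marginal of $\nu$ has locally finite energy of every order $\alpha<\kappa$. Fix $0<T_0<T$ and put $U=\nu_n([0,T+1]\times\mathbb T)$. Integrating (12) gives

$$U\le\|X_0\|_1+\int_0^{T+1}\!\!\int u^\chi\,dW.$$

Choose $q$ with $2<q<m/\chi$. By Burkholder's inequality and Lemma 4, $\mathbf EU^q\le C$.

Fix a small $\delta>0$. We claim that, for all small $\varepsilon$ and uniformly in $n$,

$$\mathbf E\,(\nu_n\otimes\nu_n)\big\{(t,x,t',y):T_0\le t\le T,\ \varepsilon<t'-t\le2\varepsilon\big\}\le C\varepsilon^{\kappa-\delta}. \tag{17}$$

Put $r_0=\varepsilon^{1/2-\delta}$, and consider first the pairs with $|x-y|\le r_0/2$. Apply Lemma 5 with $s=t$, $h=\varepsilon$, and the arc $J$ of length $r_0$ centred at $x$. For large $N$,

$$\mathbf E\big(\nu_n([t+\varepsilon,t+2\varepsilon]\times J)\mid F_t\big)\le Cr_0\varepsilon^{-a}+C_N\varepsilon^{2\delta N-a}\le C\varepsilon^{\kappa-\delta}.$$

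Multiply by the $F_t$-measurable variable $k_t(x)$, take expectations and integrate in $(t,x)$. These pairs contribute at most $C\varepsilon^{\kappa-\delta}\,\mathbf EU$.

For any other pair, choose the dyadic number $r$ with $|x-y|/8<r\le|x-y|/4$. Let $J\ni x$ and $J'\ni y$ be dyadic arcs of length $r$. Then $r>r_0/16$, the doubled arcs are disjoint, and each $J$ has a bounded number of partners $J'$.

Cover $[T_0,T]$ by consecutive intervals $I=[t_I,t_I+\varepsilon]$, and put

$$I'=[t_I,t_I+3\varepsilon],\qquad h=r^2\varepsilon^\delta,\qquad s=t_I-h.$$

For small $\varepsilon$ we have $s\ge0$ and $I'\subset[s+h,s+2h]$. The remaining contribution to (17) is at most the sum of $\mathbf E\,\nu_n(I\times J)\,\nu_n(I'\times J')$ over all triples $(I,J,J')$. There are $O(\varepsilon^{-2})$ triples.

In the two factors, replace $k$ by the fields $\tilde k$ of Lemma 5 for $J$ and for $J'$. The new factors are independent given $F_s$. By (15), the expectation of their product is at most

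$$Cr\varepsilon h^{-1-a}\,\mathbf E\nu_n(I\times J)=C\varepsilon^{1-\delta(1+a)}r^{-1-2a}\,\mathbf E\nu_n(I\times J).$$

The sum over $I,J,J'$ and dyadic $r>r_0/16$ is at most $C\varepsilon^{\kappa+\delta a}\,\mathbf EU$.

The replacement changes each factor by a variable $D$ with $0\le D\le U$, and the product by at most the sum of two terms $DU$. By (16), $\mathbf ED\le C_N\varepsilon^{\delta N-1}$. With $\vartheta=(q-2)/(q-1)$, Hölder's inequality gives

$$\mathbf E(DU)\le\mathbf E\big(D^\vartheta U^{2-\vartheta}\big)\le(\mathbf ED)^\vartheta(\mathbf EU^q)^{1-\vartheta}.$$

For large $N$, the sum of all these errors is $O(\varepsilon)$. This proves (17).

The time marginal of $\nu_n$ has no atoms, and $\mathbf EU^2\le C$. Summing (17) over dyadic $\varepsilon$, we obtain for $0<\alpha<\kappa-\delta$

$$\sup_n\mathbf E\iint_{T_0<t,t'<T}|t-t'|^{-\alpha}\,d\nu_n\,d\nu_n<\infty.$$

This energy is lower semicontinuous under vague convergence. By Fatou's lemma it is a.s. finite for $\nu$.

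If $\nu\ne0$, its time marginal is carried by $S$ and charges some interval $(T_0,T)$ with rational endpoints. A set carrying a nonzero measure of finite $\alpha$-energy has Hausdorff dimension at least $\alpha$ [18; Chapter 4]. Hence $\dim_HS\ge\kappa$. The opposite inequality follows from (c). $\square$

**4. Example 1.** Take $R=-u$, $\sigma=u^2$, $X_0\equiv1$ and $\gamma_t=(1+t)^{-\beta}$ with $0<\beta\le1$. By Theorem 2, the procedure explodes with positive probability in every initial time interval, and its singular times have dimension at most $1/4$. By Theorem 1, it is nevertheless a.s. continuous from some time on and converges uniformly to the root. For $\beta\le1/2$ the gain is not square integrable. The convergence statement remains true if $\sigma$ is replaced by $\exp(u^2)$, or by any other locally Lipschitz function.

**Example 2.** Continuation by walls can fail without an order structure, already in the plane. Let $B$ be a real Wiener process, let $x^\perp$ be the rotation of $x$ through a right angle, and consider

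$$dX_t=-\gamma_tX_t\,dt+\gamma_t|X_t|X_t^\perp\,dB_t,\qquad\gamma_t=(1+t)^{-1}.$$

Then $y=|X|^2$ satisfies $y'=-2\gamma y+\gamma^2y^2$, and it explodes at a finite time $\zeta$ if $y_0>3$. Add any radial restoring term which acts only where $|X|>n$. For large $n$ the solution reaches the circle $|X|=n$ before $\zeta$, and it cannot re-enter the disc while $\gamma_tn^2>2$. So the penalized procedures tend to infinity at every $t\ge\zeta$.

**Remark 1.** The continuation in Theorem 1 is the same for all walls. We have not proved that other regularizations, such as truncation of $\sigma$, have the same limit.

**Remark 2.** We have not decided whether $\nu\ne0$ a.s. on $\{\zeta<\infty\}$ in Theorem 2. The lower bound for the dimension uses exact scaling and is proved only for $\gamma\equiv1$ and $\rho=0$.
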